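# Equivariant Reparameterizations of the Stiefel Manifold: Conditioning Lower Bounds and Application to Sampling by Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean samplers reach the Stiefel manifold of $r\times u$ orthonormal matrices through a reparameterization. Lee, Park & Park (2026) keep the polar reparameterization well conditioned by sampling in a convex container and discarding nearly singular matrices. We ask how much any other map could save. We allow every map that commutes with row sign changes, any number of auxiliary variables, and every latent law that is an equivariant Lipschitz image of a Gaussian. Put $q=r-u+1$. For matrix-valued latent variables, discarding at most a fraction $\delta\le1/2$ forces a normalized Lipschitz constant $\chi\ge\frac1{11}\frac rq\delta^{-1/q}$. The truncated polar map attains this up to a universal factor in all dimensions. If instead $\chi\ge7$ is fixed and $q/r$ is sufficiently small, the optimal retention probability is $\exp(-\Theta(r^2))$. A weaker exponential bound holds without symmetry for Gaussian or ball-based parameter expansions with a Lipschitz inverse. The main tool is a comparison inequality for the smallest singular value of a nonlinear equivariant function of a Gaussian vector.

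## 1. Introduction

Many statistical models have a parameter in the Stiefel manifold
$$V_{r,u}=\{\Gamma\in\mathbb R^{r\times u}:\Gamma^\top\Gamma=I_u\}.$$
A convenient way to sample it is to run a Euclidean Markov chain on a latent matrix $B$ and report the polar factor $B(B^\top B)^{-1/2}$ (Jauch et al., 2021). This map is singular at rank-deficient matrices. These have codimension $q=r-u+1$, so the difficulty is greatest when $u$ is close to $r$.

Lee, Park & Park (2026) run reflective Hamiltonian Monte Carlo in a Frobenius ball, penalize small singular values, and retain only samples above a spectral threshold. They report their largest gains in effective sample size at $u=r-1$. They also name two limitations: their general mixing bound is exponential in the size of the potential, and thinning needs a retention probability bounded away from zero. One might hope to remove both by choosing a better map, perhaps with many more auxiliary variables.

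Earlier work does not decide this question. The singular values of a Gaussian matrix are well understood (Chen & Dongarra, 2005; Rudelson & Vershynin, 2009), but they describe one particular map. Dym et al. (2024) rule out continuous canonicalization of point clouds under rotations, without bounding how much probability must lie near the discontinuities. Lipschitz lower bounds for generative maps exploit mismatched supports of bijections (Cornish et al., 2020) or separated modes (Salmona et al., 2022). Here the map may be many-to-one, and $V_{r,u}$ is connected for $u<r$.

We prove lower bounds for a normalized Lipschitz constant $\chi$, which is of order one for the polar map on tall matrices. The latent law may be any Lipschitz image of a Gaussian that respects the relevant symmetry. This includes the uniform law on a ball and invariant strongly log-concave laws on convex containers.

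First, among maps of a latent matrix that commute with row sign changes, the best value of $\chi$ at discard rate $\delta\le1/2$ is of order $(r/q)\delta^{-1/q}$, with universal constants. The truncated polar map is therefore optimal in this class, and auxiliary variables gain at most a constant factor.

Second, under any orthogonal action of the sign changes, fixed $\chi$ and small $q/r$ force retention $\exp(-\Omega(r^2))$. The polar map matches this exponent. On a ball, a penalty that restores the retention probability makes the general mixing bound of Lee et al. (2026) exponential in $r^2$.

Third, an obstruction remains without any symmetry, provided the latent law is Gaussian or uniform on a ball and the expansion has a Lipschitz inverse.

Section 2 defines the setting, and Section 3 states the comparison inequality. Section 4 gives the lower bounds. Section 5 shows that the polar map attains them and draws the consequences for mixing guarantees. Section 6 lists what remains open. The proofs are in the appendices.

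## 2. Reparameterization with Thinning

Throughout, $1\le u\le r$ and $q=r-u+1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $s_{\min}$ for the $u$-th singular value, and $\gamma$ for a standard Gaussian measure. The matrix $D_i=I_r-2e_ie_i^\top$ changes the sign of row $i$.

**Definition 2.1** (Thinned reparameterization). A *thinned reparameterization* consists of a probability measure $\mu$ on $\mathbb R^d$, a nonempty closed set $K\subseteq\mathbb R^d$, and a map $\Phi:K\to V_{r,u}$. Its *retention probability* is $\alpha=\mu(K)$.

The measure $\mu$ is the latent reference law, and samples outside $K$ are discarded. Penalties are treated in Section 5. The latent dimension $d$ is unrestricted.

**Assumptions.** We use the following conditions.

(B1) **(Latent scale).** $\mu$ is the image of $\gamma$ under a $\sigma$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$.

(B2) **(Conditioning).** $|\Phi(x)-\Phi(y)|\le\Lambda|x-y|$ for all $x,y\in K$.

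(B3) **(Sign equivariance).** There are commuting orthogonal involutions $J_1,\dots,J_r$ of $\mathbb R^d$ with
$$J_iK=K,\qquad T\circ J_i=J_i\circ T,\qquad \Phi(J_ix)=D_i\Phi(x).$$

Condition (B2) is what a convex container requires. If every matrix von Mises–Fisher potential $\operatorname{tr}(A^\top\Phi)$ with $|A|=1$ extends to the container with gradient at most $\Lambda$, then (B2) follows. The polar map, Gram–Schmidt orthogonalization, and every other $O(r)$-equivariant map have the equivariance in (B3).

**Condition number and degree.** Define
$$\chi=\sigma\Lambda\sqrt r .$$
This does not change when the latent space is rescaled. Since $\sigma$ and $\Lambda$ are upper bounds, a reparameterization with condition number $\chi$ also has every larger one.

Let $P_i=(I-J_i)/2$, an orthogonal projection. The *degree* of the involutions is $k=\|\sum_iP_i\|_{\rm op}$. Suppose the latent variable is an $r\times n$ matrix whose rows change sign, together with any number of unaffected coordinates. Then $k=1$ for every $n$. Tensors of order $k$ over $\mathbb R^r$ have degree at most $k$.

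**Proposition 2.2** (Admissible latent laws). *In each case below, (B1) holds with a map $T$ that commutes with every orthogonal transformation preserving $\mu$.*

1. *$\mu=\gamma$, with $\sigma=1$.*
2. *$\mu\propto e^{-\widetilde U}\mathbf 1_{\widetilde K}$, where $\widetilde K$ is a convex body and $\widetilde U$ is $m$-strongly convex, with $\sigma=m^{-1/2}$.*
3. *$\mu$ is uniform on the centered ball of radius $R$, with $\sigma=R\sqrt{e/d}$.*

## 3. A Comparison Inequality for Equivariant Maps

We first replace $\Phi$ by a matrix-valued map defined on the whole Gaussian space.

**Lemma 3.1** (Equivariant extension). *Assume (B1)–(B3), and put $t=\sqrt r/\chi$. There is a $1$-Lipschitz map $F:\mathbb R^d\to\mathbb R^{r\times u}$ such that*
$$F(J_ix)=D_iF(x)\quad\text{for all }i,x,\tag{1}$$
*and $\gamma\{s_{\min}(F)\ge t\}\ge\alpha$.*

For an $r\times u$ Gaussian matrix, $s_{\min}$ is typically of order $\sqrt r-\sqrt{u-1}\asymp q/\sqrt r$. The next theorem shows that, in degree one, nonlinear equivariant processing cannot increase this order.

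**Theorem 3.2** (Comparison inequality). *Let $J_1,\dots,J_r$ be commuting orthogonal involutions of $\mathbb R^d$ of degree at most $k$. Let $F:\mathbb R^d\to\mathbb R^{r\times u}$ be $1$-Lipschitz and satisfy (1). Then, for all $t\ge0$,*
$$\gamma\{s_{\min}(F)\ge t\}\ \le\ \mathbb P\left(\sqrt{\frac{\pi k}{2}}\sum_{j=u}^r\frac{\xi_j}{\sqrt j}\ \ge\ t\right),\tag{2}$$
*where the $\xi_j$ are independent exponential variables of mean one.*

The constant $\pi/2$ cannot be lowered in general. For $r=u=d=1$ and $F(x)=x$, both variables in (2) have density $\sqrt{2/\pi}$ at zero.

*Remark 3.3* (Relation to waist inequalities). The same proof gives (2) with $\operatorname{dist}(\cdot,\Omega^c)$ in place of $s_{\min}(F)$, whenever $\Omega$ is an invariant open set carrying a continuous equivariant map to $V_{r,u}$. This resembles the Gaussian waist inequality of Gromov (2003). For a continuous map to $\mathbb R^q$, that inequality places a constant fraction of the mass within distance of order $\sqrt q$ of some fiber. In degree one, our distance is $q/\sqrt r$, smaller by a factor $\sqrt{r/q}$.

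## 4. Conditioning Lower Bounds

**Proof strategy and relation to prior work.** A mod 2 degeneracy argument shows that $F$ loses rank on every equivariant $q$-dimensional torus. This is an instance of the classical theory of Thom and Porteous (Porteous, 1971). We prove it by comparison with a map having one orbit of zeros, as in Borsuk–Ulam arguments (Chan et al., 2019). We move along circles by the Gaussian rotation of Maurey and Pisier (Pisier, 1986). The use of concentration together with equivariant maps goes back to Gromov & Milman (1983).

The new step is to build the torus one circle at a time. When $j$ rows remain, they share a single gradient bound, so some row can be rotated at a cost of order $j^{-1/2}$. Minimizing over that rotation produces another invariant Lipschitz function, and the argument repeats. Each step contributes one exponential variable to (2).

**High retention.** The first bound covers the regime in which thinning is cheap. It also shows that retention decays exponentially once $\chi$ falls below the threshold.

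**Theorem 4.1** (Conditioning at a given discard rate). *Assume (B1)–(B3) with degree at most $k$. If $\alpha\ge1-\delta$ for some $\delta\in(0,1/2]$, then*
$$\chi\ \ge\ \frac1{11\sqrt k}\,\frac rq\,\delta^{-1/q}.\tag{3}$$
*If instead $\chi\le r/(11q\sqrt k)$, then*
$$\alpha\le\exp\left(-\frac{\sqrt{ru}}{6\chi\sqrt k}\right).\tag{4}$$

**Bounded conditioning.** For bounded $\chi$, inequality (4) is at best exponential in $r$. Following many small singular values at once gives an exponent of order $r^2$, the order of the dimension of the manifold. It also removes the dependence on the degree.

**Theorem 4.2** (Retention at small condition number). *There is a universal constant $c_0>0$ with the following property. Assume (B1)–(B3), with any degree. If $1\le\chi\le c_0\sqrt{r/q}$, then*
$$\alpha\le\exp\left(-c_0\,r^2/\chi^4\right).\tag{5}$$

**Expansions without symmetry.** The polar construction also has an inverse, $B=\Gamma S^{1/2}$, where the auxiliary variable $S$ is independent of $\Gamma$. This structure alone creates an obstruction.

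(B4) **(Parameter expansion).** We have $\alpha>0$, and there are a random variable $S$ and a measurable map $\Psi$ as follows. Each $\Psi(\cdot,s):V_{r,u}\to K$ is $\Lambda'$-Lipschitz and satisfies $\Phi(\Psi(\Gamma,s))=\Gamma$. If $\Gamma$ is Haar distributed and independent of $S$, then $\Psi(\Gamma,S)$ has law $\mu(\cdot\mid K)$.

**Theorem 4.3** (No equivariance). *Let $\mu$ be $\gamma$ or the uniform law on a centered ball, with $\sigma$ as in Proposition 2.2. Under (B2) and (B4),*
$$\alpha\le(34\Lambda\Lambda')^{q}\exp\left(-\frac{r}{121\chi^2}\right).\tag{6}$$

In particular, if $\alpha$ is bounded below and $\Lambda\Lambda'$ is polynomial in $r$, then $\chi\gtrsim\sqrt{r/(q\log r)}$.

## 5. Application to the Truncated Polar Expansion

**(i) Matching upper bounds.** Let $d=ru$ and let $\mu$ be uniform on $\{B\in\mathbb R^{r\times u}:|B|\le\sqrt d\}$. For $s>0$, put
$$K_s=\{B:|B|\le\sqrt d,\ s_{\min}(B)\ge s\},\qquad \Phi(B)=B(B^\top B)^{-1/2}.$$
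Up to scale, these are the container, support and map of Lee et al. (2026, Section 5). By invariance, $\Phi$ sends $\mu(\cdot\mid K_s)$ to Haar measure whenever $\mu(K_s)>0$.

**Theorem 5.1** (Polar upper bounds). *For $0<s\le\sqrt r$, this reparameterization satisfies (B1)–(B3) with $k=1$ and $\chi=\sqrt{er}/s$. Moreover:*

1. *For every $\delta\in(0,1/2]$, some $s$ gives $\alpha\ge1-\delta$ and $\chi\le18\,(r/q)\,\delta^{-1/q}$.*
2. *The choice $s=\sqrt r/4$ gives $\chi\le7$ and $\alpha\ge e^{-4ru}$.*

Let $\chi_*(r,u,\delta)$ be the infimum of $\chi$ over all degree-one reparameterizations that satisfy (B1)–(B3) and have $\alpha\ge1-\delta$, in any latent dimension. For $\delta\le1/2$, Theorems 4.1 and 5.1 give
$$\frac1{11}\,\frac rq\,\delta^{-1/q}\ \le\ \chi_*(r,u,\delta)\ \le\ 18\,\frac rq\,\delta^{-1/q}.$$
For example, at $u=r-1$ the optimum is of order $r/\sqrt\delta$. Likewise, for fixed $\chi\ge7$ and $q\le c_0^2r/\chi^2$, the optimal retention under (B1)–(B3) is $\exp(-\Theta(r^2))$.

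**(ii) The cost of a penalty.** The sampler of Lee et al. targets $\widetilde\pi\propto e^{-\widetilde U}$ on the container, and a penalty in $\widetilde U$ can increase $\widetilde\pi(K)$. Their Theorem 4.3 bounds the mixing time by an expression containing the factor $e^{8RG}$, where $G=\sup|\nabla\widetilde U|$ and $2R$ bounds the diameter.

**Corollary 5.2** (Penalty versus retention). *Let $\mu$ be uniform on the centered ball of radius $R$, and assume the hypotheses of Theorem 4.2. For every $C^1$ potential $\widetilde U$ on the ball, at least one of the following holds:*
$$\widetilde\pi(K)\le\exp\left(-\frac{c_0r^2}{2\chi^4}\right),\qquad\text{or}\qquad e^{8RG}\ge\exp\left(\frac{2c_0r^2}{\chi^4}\right).$$

Thus, for bounded $\chi$ and small $q/r$, no equivariant map and no penalty on a ball avoid both limitations. This holds even when the target is Haar measure.

**(iii) Strongly convex potentials.** Theorem 4.5 of Lee et al. has no exponential factor, but it requires $\widetilde U$ to be $m$-strongly convex. If $\widetilde\pi$ is also invariant, Proposition 2.2 lets us take $\mu=\widetilde\pi$ on any convex container. Theorems 4.1 and 4.2 then bound $\widetilde\pi(K)$ directly, with $\chi=\Lambda\sqrt{r/m}$, however large the penalty is.

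## 6. Conclusions

Within the equivariant class considered here, the truncated polar expansion is optimal in two regimes. At retention at least $1/2$ and degree one, its condition number is optimal up to a universal factor. At fixed $\chi\ge7$ and small $q/r$, its retention probability has the optimal exponential order.

The results have three limitations. First, they constrain reparameterizations and the guarantees built on them; they do not show that a particular chain mixes slowly. A strong nonconvex penalty might mix well for reasons that the existing bounds miss. Second, we do not show that (4) and (5) are sharp between the two regimes, or that (6) is sharp. Third, we do not cover log-concave laws normalized only by their covariance, or single charts such as Givens angles, which satisfy neither (B3) nor (B4).

It remains open whether a parameter expansion without symmetry can improve the order $r/q$ toward $\sqrt{r/q}$.

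## Organization of the Appendix

Appendix A carries out the reduction to Gaussian space. Appendix B proves the comparison inequality and the lower bounds. Appendix C proves the results of Section 5.

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. We also use Gaussian concentration: if $f$ is $1$-Lipschitz and $a\ge0$, each of the sets $\{f\ge\mathbb E_\gamma f+a\}$ and $\{f\le\mathbb E_\gamma f-a\}$ has $\gamma$-measure at most $e^{-a^2/2}$.

## A. Reduction to Gaussian Space

*Proof of Proposition 2.2.* In the first case, take $T$ to be the identity.

In the second, let $T$ be the Brenier map from $\gamma$ to $\mu$. The contraction theorem of Caffarelli (2000) states that this map is $m^{-1/2}$-Lipschitz when $\mu$ is $m$-strongly log-concave. If an orthogonal map $O$ preserves $\mu$, then $O^{-1}T(O\,\cdot)$ is also a gradient of a convex function transporting $\gamma$ to $\mu$. By uniqueness it equals $T$.

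In the third, let $\mathbb B$ be the unit ball. Set $T(x)=\rho(|x|)x/|x|$ with $\rho(s)=R\,\gamma(s\mathbb B)^{1/d}$. This map transports $\gamma$ to $\mu$ and commutes with all orthogonal maps. The ratio
$$\frac{\rho(s)}s=\frac R{\sqrt{2\pi}}\left(\int_{\mathbb B}e^{-s^2|y|^2/2}\,dy\right)^{1/d}$$
is nonincreasing. Since $\operatorname{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$, we obtain $0\le\rho'(s)\le\rho(s)/s\le R\sqrt{e/d}$. The derivative of $T$ is symmetric with eigenvalues $\rho'(s)$ and $\rho(s)/s$, which proves the claim. $\square$

*Proof of Lemma 3.1.* Let $\bar\Phi$ be a $\Lambda$-Lipschitz extension of $\Phi$ to $\mathbb R^d$. For $I\subseteq\{1,\dots,r\}$, write $J_I=\prod_{i\in I}J_i$ and $D_I=\prod_{i\in I}D_i$. The average
$$\Phi^\sharp(x)=2^{-r}\sum_ID_I\bar\Phi(J_Ix)$$
is equivariant and $\Lambda$-Lipschitz, and it equals $\Phi$ on $K$. Since $t=1/(\sigma\Lambda)$, the map $F=t\,\Phi^\sharp\circ T$ is $1$-Lipschitz and satisfies (1). All its singular values equal $t$ on $T^{-1}(K)$, a set of Gaussian measure $\alpha$. $\square$

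## B. Proof of Theorems

We state two lemmas, deduce the theorems, and prove the lemmas in Section B.5.

Given involutions $(J_i)_{i\in A}$ of a Euclidean space $E$, an *equivariant $n$-torus* is a continuous map $Z:(\mathbb R/2\pi\mathbb Z)^I\to E$, where $I\subseteq A$ has $n$ elements, such that
$$Z(\theta+\pi e_i)=J_iZ(\theta)\qquad(i\in I).$$
A $0$-torus is an arbitrary point.

**Lemma B.1** (Forced loss of rank).

1. *Every equivariant $q$-torus in $\mathbb R^{r\times u}$, with respect to $D_1,\dots,D_r$, contains a matrix of rank less than $u$.*
2. *Let $1\le j\le u$ and $p=q+j-1$. If a continuous map $H:\mathbb S^{jp}\to\mathbb R^{r\times u}$ satisfies $H(-w)=D_1\cdots D_pH(w)$, then $\operatorname{rank}H(w)\le u-j$ for some $w$.*

Put $b_j=\sqrt{\pi k/(2j)}$. Let $\mathcal C$ be the class of bounded nondecreasing $C^1$ functions on $\mathbb R$ with bounded derivative.

**Lemma B.2** (Torus comparison). *Let $(J_i)_{i\in A}$ be commuting orthogonal involutions of $E$ of degree at most $k$, with $|A|=a$, and let $0\le n\le a$. Let $f:E\to[0,\infty)$ be $1$-Lipschitz and invariant under each $J_i$. Suppose $f$ has a zero on every equivariant $n$-torus. Then, for $X\sim\gamma$ and $\psi\in\mathcal C$,*
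$$\mathbb E\psi(f(X))\le\mathbb E\psi\left(\sum_{j=a-n+1}^{a}b_j\xi_j\right).$$

### B.1. Proof of Theorem 3.2

The function $f=s_{\min}(F)$ is $1$-Lipschitz and invariant. If $Z$ is an equivariant $q$-torus, then so is $F\circ Z$. By Lemma B.1, $f$ has a zero on $Z$. Apply Lemma B.2 with $a=r$ and $n=q$, and let $\psi$ decrease to $\mathbf 1_{[t,\infty)}$. $\square$

For Remark 3.3, Lemma B.1 shows that no equivariant $q$-torus lies in $\Omega$. Hence Lemma B.2 applies to $f=\operatorname{dist}(\cdot,\Omega^c)$.

### B.2. Proof of Theorem 4.1

Let $t=\sqrt r/\chi$ and $Y=\sum_{j=u}^rb_j\xi_j$. Lemma 3.1 and Theorem 3.2 give $\alpha\le\mathbb P(Y\ge t)$. Also,
$$\mathbb EY\le\sqrt{2\pi k}\,\big(\sqrt r-\sqrt{u-1}\big)\le y:=\sqrt{2\pi k}\,\frac q{\sqrt r}.$$

Suppose $\alpha\ge1-\delta$. Then $\mathbb P(Y<t)\le\delta\le1/2$, and Markov's inequality forces $t\le2y$. The joint density of the $q$ exponential variables decreases along rays. Rescaling the simplex $\{Y<2y\}$ therefore gives
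$$\delta\ge\mathbb P(Y<t)\ge\left(\frac t{2y}\right)^q\mathbb P(Y<2y)\ge\frac12\left(\frac t{2y}\right)^q .$$
Thus $t\le4y\delta^{1/q}$. Since $4\sqrt{2\pi}<11$, this proves (3).

Now suppose $\chi\le r/(11q\sqrt k)$, so that $t\ge4y$. We have $b_j\le b_u$, and $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. Hence
$$\mathbb Ee^{Y/(2b_u)}=\prod_{j=u}^r\left(1-\frac{b_j}{2b_u}\right)^{-1}\le e^{y/b_u}.$$
It follows that $\alpha\le e^{-(t-2y)/(2b_u)}\le e^{-t/(4b_u)}$. Since $4\sqrt{\pi/2}<6$, this proves (4). $\square$

### B.3. Proof of Theorem 4.2

Take $F$ and $t$ from Lemma 3.1. Fix $1\le j\le u$, and put $p=q+j-1$ and $n=jp$. Let $f(x)$ be the Frobenius distance from $F(x)$ to the matrices of rank at most $u-j$. It is $1$-Lipschitz, and it equals the Euclidean norm of the $j$ smallest singular values of $F(x)$. Therefore
$$\gamma\{f\ge t\sqrt j\}\ge\alpha.\tag{7}$$

*Step 1: A random sphere.* Let $J=J_1\cdots J_p$ and $P=(I-J)/2$. For independent $X_0,\dots,X_n\sim\gamma$, define
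$$Z(w)=(I-P)X_0+\sum_{l=0}^nw_lPX_l,\qquad w\in\mathbb S^n.$$
Each $Z(w)$ has law $\gamma$, and $Z(-w)=JZ(w)$. By Lemma B.1, the continuous process $g(w)=f(Z(w))$ always has minimum zero.

*Step 2: Increments.* Let $w(\theta)$, $0\le\theta\le\rho$, be a unit-speed geodesic, and write $Z_\theta=Z(w(\theta))$. Since $w\perp\dot w$, the derivative $\dot Z_\theta$ is standard Gaussian on the range of $P$ and independent of $Z_\theta$. For each $\theta$, the function $f$ is almost surely differentiable at $Z_\theta$. Fubini's theorem and Jensen's inequality give, for every real $\lambda$,
$$\mathbb Ee^{\lambda(g(w(\rho))-g(w(0)))}\le\frac1\rho\int_0^\rho\mathbb Ee^{\lambda\rho\langle\nabla f(Z_\theta),\dot Z_\theta\rangle}\,d\theta\le e^{\lambda^2\rho^2/2}.$$

For a process with such increments, Dudley's inequality bounds the expected oscillation by a universal multiple of $\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number (Vershynin, 2018, Section 8.1). On $\mathbb S^n$ this integral is $O(\sqrt n)$. Since $\min g=0$, there is a universal $C\ge1$ with
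$$\mathbb E_\gamma f\le C\sqrt{jp}.\tag{8}$$

*Step 3: Choice of $j$.* Set $c_0=1/(64C^2)$ and $\tau=t^2/(8C^2)$. The bounds on $\chi$ imply $q\le\tau\le r/8$. Choose $j=\lceil\tau\rceil$. Then $j\le r/4\le u$ and $p\le2\tau$, so (8) gives $\mathbb E_\gamma f\le t\sqrt j/2$. By (7) and Gaussian concentration,
$$\alpha\le e^{-jt^2/8}\le e^{-t^4/(64C^2)}=e^{-c_0r^2/\chi^4}.\qquad\square$$

### B.4. Proof of Theorem 4.3

In the ball case, rescale so that the radius is $\sqrt d$. In both cases $\sigma\ge1$, so $t:=1/\Lambda\ge\sqrt r/\chi$. Put
$$\ell=\log\big((34\Lambda\Lambda')^q/\alpha\big).$$
Since $\Phi\circ\Psi(\cdot,s)$ is the identity, $\Lambda\Lambda'\ge1$ and $\ell\ge\log34$. It suffices to prove $t\le11\sqrt\ell$, and we may assume $t>3$. Let $F$ be a $1$-Lipschitz extension of $t\Phi$, and put $f=s_{\min}(F)$. Then $f=t$ on $K$.

*Step 1: An essential sphere.* For a unit vector $w\in\operatorname{span}(e_u,\dots,e_r)$, let $\iota(w)=(e_1,\dots,e_{u-1},w)$. The isometry $\iota:\mathbb S^{q-1}\to V_{r,u}$ is not null-homotopic. For $q=1$, its two values have opposite determinants. For $q\ge2$, it generates the nonzero group $\pi_{q-1}(V_{r,u})$ (Steenrod, 1951, §25.6). Since the polar map is a retraction, $\iota$ is not null-homotopic among full-rank matrices either.

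Let $Q$ be Haar distributed on $O(r)$, independently of $S$, and set $x(w)=\Psi(Q\iota(w),S)$. Each $x(w)$ has law $\mu(\cdot\mid K)\le\mu/\alpha$, and $F\circ x=tQ\iota$.

*Step 2: Comparison with a Gaussian.* In the Gaussian case, put $z=x$.

In the ball case, recall that projecting the uniform law on $\mathbb S^{d+1}$ to $\mathbb R^d$ gives the uniform law on the unit ball. So if $X\sim\mu$ and $\zeta$ is the norm of an independent standard Gaussian in $\mathbb R^{d+2}$, then $\zeta X/\sqrt d\sim\gamma$. Moreover,
$$\mathbb E(\zeta-\sqrt{d+2})^2\le\frac{\operatorname{Var}(\zeta^2)}{d+2}=2.$$
The event $|\zeta-\sqrt d|\le3$ therefore has probability at least $1/2$. Draw $\zeta$ conditioned on this event, independently of $(Q,S)$, and put $z(w)=\zeta x(w)/\sqrt d$.

In both cases, $z$ is $4\Lambda'$-Lipschitz, $|z(w)-x(w)|\le3$, and each $z(w)$ has law at most $2\gamma/\alpha$. As $t>3$, the straight homotopy from $x$ to $z$ stays in $\{f>0\}$. Thus $F\circ z$ is not null-homotopic among full-rank matrices. Also $\gamma\{f\ge t-3\}\ge\alpha/2$, so concentration gives
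$$t-3\le\mathbb E_\gamma f+\sqrt{2\ell}.\tag{9}$$

*Step 3: Contracting the sphere.* Define the $1$-Lipschitz function
$$g(x,y)=\min_{0\le\theta\le\pi/2}f(x\cos\theta+y\sin\theta).$$
For independent $X,X'\sim\gamma$, integrating the derivative along the arc gives
$$\mathbb Ef(X)-\mathbb Eg(X,X')\le\frac\pi2\sqrt{\frac2\pi}<2.\tag{10}$$

Take $X'$ independent of $z$. The homotopy $z(w)\cos\theta+X'\sin\theta$ contracts the sphere to a point, so it meets $\{f=0\}$. Hence $g(z(w),X')=0$ for some $w$.

Choose a $(8\Lambda\Lambda')^{-1}$-net of $\mathbb S^{q-1}$ with at most $(17\Lambda\Lambda')^q$ points. At some point $w$ of the net, $g(z(w),X')\le t/2$. A union bound gives $1\le e^\ell\,\mathbb P(g(X,X')\le t/2)$. By concentration,
$$\mathbb Eg(X,X')\le t/2+\sqrt{2\ell}.$$
Together with (9) and (10), this yields $t\le10+4\sqrt{2\ell}\le11\sqrt\ell$, where the last step uses $\ell\ge\log34$. $\square$

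### B.5. Proofs of Lemmas B.1–B.2

*Proof of Lemma B.1.* We treat both parts together. In the first part, put $j=1$ and $p=q$, and reorder the rows so that $I=\{1,\dots,p\}$.

In each part, $H$ is an equivariant map on a closed manifold $M$ of dimension $jp$, on which a finite group $\mathcal G$ acts freely. The group acts on $\mathbb R^r=\mathbb R^p\oplus\mathbb R^{u-j}$ by signs on the first summand.

There is a smooth equivariant map $H_0:M\to\mathbb R^{p\times j}$ that vanishes on exactly one orbit and has invertible derivative there. On the torus, take $H_0(\theta)=(\sin\theta_i)_{i\in I}$. On the sphere, arrange the first $jp$ coordinates of $w$ as a matrix.

Let $\operatorname{Gr}_j(\mathbb R^u)$ be the Grassmannian of $j$-planes. Over $M\times\operatorname{Gr}_j(\mathbb R^u)$, take the vector bundle with fiber $\operatorname{Hom}(L,\mathbb R^r)$ at $(w,L)$, and pass to the quotient by $\mathcal G$. The resulting bundle has rank $jr$. Its base is a closed manifold of dimension $jp+j(u-j)=jr$. Every equivariant $H$ defines a section $(w,L)\mapsto H(w)|_L$.

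Consider the section defined by the block matrix
$$\begin{pmatrix}H_0(w)&0\\0&I_{u-j}\end{pmatrix}.$$
It vanishes exactly when $H_0(w)=0$ and $L=\mathbb R^j\times\{0\}$, which is one point of the base. Near that point, write $L$ as the graph of $B\in\mathbb R^{(u-j)\times j}$. The section becomes $(w,B)\mapsto(H_0(w),B)$, so its zero is transverse.

The parity of the number of zeros of a transverse section is the top Stiefel–Whitney number, which vanishes if the bundle has a nowhere-zero section (Milnor & Stasheff, 1974). Hence the section defined by $H$ has a zero. At that zero, the kernel of $H(w)$ contains a $j$-plane. $\square$

*Proof of Lemma B.2.* We use induction on $n$, simultaneously for all $E$, $A$, $f$ and $\psi$. If $n=0$, then $f\equiv0$ and there is nothing to prove. Let $n\ge1$.

*Step 1: Minimizing over one circle.* For $i\in A$, put $E_i=E\times\operatorname{ran}P_i$, and define
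$$L_\theta(x,y)=(I-P_i)x+\cos\theta\,P_ix+\sin\theta\,y,\qquad f_i(x,y)=\min_\theta f(L_\theta(x,y)).$$
Each $L_\theta:E_i\to E$ has operator norm at most one, so $f_i$ is $1$-Lipschitz.

For $l\in A\setminus\{i\}$, let $J_l'(x,y)=(J_lx,J_ly)$. Since $J_l$ commutes with $P_i$, these are commuting orthogonal involutions of $E_i$. Their degree is at most $k$. Moreover,
$$L_\theta J_l'=J_lL_\theta,\qquad L_{\theta+\pi}=J_iL_\theta.\tag{11}$$
The first identity shows that $f_i$ is invariant. If $Z'$ is an equivariant $(n-1)$-torus in $E_i$, then (11) shows that $(\theta',\theta)\mapsto L_\theta Z'(\theta')$ is an equivariant $n$-torus in $E$. The function $f$ has a zero on it, so $f_i$ has a zero on $Z'$. The induction hypothesis gives
$$\mathbb E_\gamma\varphi(f_i)\le\mathbb E\varphi\left(\sum_{j=a-n+1}^{a-1}b_j\xi_j\right)\qquad(i\in A,\ \varphi\in\mathcal C).\tag{12}$$

*Step 2: The cost of one circle.* Let $(X,X')$ be standard Gaussian on $E_i$, and write $X_\theta=L_\theta(X,X')$. For $\varphi\in\mathcal C$, put $h(\theta)=\varphi(f(X_\theta))$. This function is Lipschitz, and it is $\pi$-periodic by (11). Over one period it descends from $h(0)$ to its minimum and returns. Therefore
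$$\varphi(f(X))-\varphi(f_i(X,X'))=h(0)-\min h\le\frac12\int_0^\pi|h'(\theta)|\,d\theta.$$

For fixed $\theta$, the vector $X_\theta$ has law $\gamma$, so $f$ is almost surely differentiable there. The derivative $-\sin\theta\,P_iX+\cos\theta\,X'$ is standard Gaussian on $\operatorname{ran}P_i$ and independent of $X_\theta$. Thus
$$\mathbb E|h'(\theta)|=\sqrt{2/\pi}\;\mathbb E_\gamma\big[\varphi'(f)\,|P_i\nabla f|\big].$$
By Fubini's theorem,
$$\mathbb E_\gamma\varphi(f)-\mathbb E_\gamma\varphi(f_i)\le\sqrt{\pi/2}\;\mathbb E_\gamma\big[\varphi'(f)\,|P_i\nabla f|\big].\tag{13}$$

*Step 3: Choosing the row.* The degree bound gives $\sum_{i\in A}|P_i\nabla f|^2\le k$ almost everywhere. By Cauchy–Schwarz, the average of $|P_i\nabla f|$ over $i\in A$ is at most $\sqrt{k/a}$. Averaging (13), we find an index $i$ with
$$\mathbb E_\gamma\big[\varphi(f)-b_a\varphi'(f)\big]\le\mathbb E_\gamma\varphi(f_i).\tag{14}$$

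Given $\psi\in\mathcal C$, take
$$\varphi(s)=\mathbb E\psi(s+b_a\xi_a)=\int_0^\infty\psi(s+b_az)e^{-z}\,dz.$$
Then $\varphi\in\mathcal C$, and integration by parts gives $\varphi-b_a\varphi'=\psi$. Inequalities (14) and (12) now yield
$$\mathbb E_\gamma\psi(f)\le\mathbb E\varphi\left(\sum_{j=a-n+1}^{a-1}b_j\xi_j\right)=\mathbb E\psi\left(\sum_{j=a-n+1}^{a}b_j\xi_j\right).\qquad\square$$

## C. Proofs for the Polar Expansion

*Proof of Theorem 5.1.* The Euclidean projection onto the convex set $\{\|B\|_{\rm op}\le s\}$ clips the singular values at $s$ and is $1$-Lipschitz. On $K_s$ it equals $s\Phi$, so we may take $\Lambda=1/s$. Proposition 2.2 gives $\sigma=\sqrt e$. Condition (B3) holds with $J_iB=D_iB$, which has degree one.

*High retention.* Let $W$ be an $r\times u$ standard Gaussian matrix. For $u\ge2$, Chen & Dongarra (2005, proof of Lemma 4.1) show that, for all $s>0$,
$$\mathbb P(s_{\min}(W)\le s)\le\frac{(s\sqrt r)^q}{q!}\le\left(\frac{es\sqrt r}q\right)^q .$$
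Let $U$ be uniform on $[0,1]$ and independent of $W$. Then $B=\sqrt d\,U^{1/d}W/|W|$ has law $\mu$ and is independent of $|W|$. The median of a chi-squared variable is below its mean, so $\mathbb P(|W|\le\sqrt d)\ge1/2$. If $|W|\le\sqrt d$ and $s_{\min}(B)<s$, then $s_{\min}(W)<sU^{-1/d}$. Since $q/d\le1/2$,
$$1-\mu(K_s)\le2\left(\frac{es\sqrt r}q\right)^q\mathbb EU^{-q/d}\le4\left(\frac{es\sqrt r}q\right)^q .$$
For $u=1$, the left side equals $(s/\sqrt r)^r$, and the final bound still holds.

Now choose $s=(\delta/4)^{1/q}q/(e\sqrt r)$. Then $\alpha\ge1-\delta$ and
$$\chi\le4e^{3/2}\,\frac rq\,\delta^{-1/q}<18\,\frac rq\,\delta^{-1/q}.$$

*Bounded conditioning.* For $s=\sqrt r/4$, we have $\chi=4\sqrt e<7$. Gordon's bound states that $\mathbb E\|W\|_{\rm op}\le\sqrt r+\sqrt u$ (Vershynin, 2018, Section 7.3). By Markov's inequality, the operator-norm ball of radius $4\sqrt r$ has Gaussian measure at least $1/2$. Its volume is therefore at least $(2\pi)^{d/2}/2$.

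Shrink this ball by a factor $16$ and center it at $(\sqrt r/2)\Gamma_0$, for some $\Gamma_0\in V_{r,u}$. Every matrix in the resulting set has its singular values in $[\sqrt r/4,3\sqrt r/4]$, so the set lies in $K_s$. The container has volume at most $(2\pi e)^{d/2}$. Hence
$$\alpha\ge\tfrac12(16\sqrt e)^{-d}\ge e^{-4d}.\qquad\square$$

*Proof of Corollary 5.2.* The oscillation of $\widetilde U$ on the ball is at most $2RG$. By Theorem 4.2,
$$\widetilde\pi(K)\le e^{2RG}\mu(K)\le\exp\big(2RG-c_0r^2/\chi^4\big).$$
The first alternative holds if $2RG\le c_0r^2/(2\chi^4)$, and the second holds otherwise. $\square$
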